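# Steiner Tree Local Search with Only Kruskal and Dijkstra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uchoa and Werneck showed that four neighborhoods of a Steiner tree can be evaluated in $O(m\log n)$ time in a connected undirected graph with $n$ vertices, $m$ edges, and positive costs. The neighborhoods are Steiner-vertex insertion, Steiner-vertex elimination, key-path exchange, and key-vertex elimination. We give a shorter, self-contained proof of this result that uses only sorting, a binary heap, and union-find. Its main step is to record two nearest sources at every vertex, which turns the last two neighborhoods into instances of the second. Insertions are handled by a closed formula. Dynamic trees, meldable heaps, and the repair of Voronoi diagrams are no longer needed.

## 1 Introduction

Let $G=(V,E)$ be a simple connected undirected graph with $n$ vertices, $m$ edges, and positive edge costs, and let $T\subseteq V$ be a set of at least two *terminals*. A *solution* is a subtree $S=(V_S,E_S)$ of $G$ that contains $T$, and the *Steiner problem in graphs* asks for a cheapest one. Strong heuristics for this NP-hard problem rely on local search [10], which improves a solution through small changes, or *moves*. The moves of one type form a *neighborhood*. To *evaluate* it is to produce a solution cheaper than $S$ or to certify that none of its moves is improving.

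Uchoa and Werneck [15] evaluate four standard neighborhoods in $O(m\log n)$ time each. For insertions they use link-cut trees. For each of the other three they design a bottom-up traversal of $S$ that maintains meldable heaps. The two elimination algorithms also separate horizontal from vertical edges by means of nearest common ancestors. The algorithms for key paths and key vertices repair and then restore a Voronoi diagram for each move, and treat old and new boundary edges separately. We know of no simpler proof covering all four neighborhoods.

We obtain the same bounds without this machinery. As in [15], we work with a *normal* solution: $S$ is a minimum spanning tree (MST) of $G[V_S]$, and all its leaves are terminals. Any other solution can be improved at once. Each move has a *price*, the total cost of the edges it keeps and of the edges or paths it adds. Added paths are charged in full even if they overlap, as in the MST computations of [15]. We compute the price of every move, deterministically, in $O(m\log n)$ time.

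Section 2 treats Steiner vertices. It prices insertions by a formula, and eliminations by a procedure that finds, in any connected graph, the MST cost after the deletion of each vertex. Section 3 shows that this same procedure, applied to an auxiliary graph with $O(m)$ edges, prices key-path exchanges and key-vertex eliminations. Section 4 builds the improved tree.

Most ingredients are known, and we credit them where they appear. What we believe to be new is the reduction in Section 3, along with the use of formula (2) for insertions.

## 2 Steiner Vertices

Auxiliary graphs in this paper may have parallel edges and edges of cost zero. We write $\mathrm{mst}(H)$ for the cost of an MST of $H$, or $\infty$ if $H$ is disconnected. The *$t$-components* of $H$ are the components left when all edges of cost greater than $t$ are deleted, and $\kappa_H(t)$ is their number. If $H$ is connected, Kruskal's algorithm accepts exactly $\kappa_H(t)-1$ edges of cost greater than $t$. This gives the well-known identity (see, e.g., [1])

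$$\mathrm{mst}(H)=\int_0^\infty\bigl(\kappa_H(t)-1\bigr)\,dt. \tag{1}$$

If $H$ is disconnected, both sides are infinite.

Throughout, union-find is implemented with union by size and without path compression [14]. The depth of an element grows only when the size of its set at least doubles, so all trees have logarithmic height.

**2.1 Steiner-Vertex Insertion.** The price of inserting a vertex $v\notin V_S$ is $\mathrm{mst}(G[V_S\cup\{v\}])$. Spira and Pan [13] compute one such price in $O(n)$ time, and Uchoa and Werneck compute all of them by updating a dynamic tree. We read them off a static tree. Shallow trees that summarize an MST computation are a familiar tool, used for example in MST verification [6] and in rectilinear Steiner heuristics [5].

Run Kruskal's algorithm on $G[V_S]$ and keep the final union-find tree $U$, with root $r$. For $a\ne r$, let $\tau(a)$ be the cost of the edge whose acceptance gave $a$ its parent, and set $\tau(r)=\infty$. Parent pointers never change. Hence the $t$-components of $G[V_S]$ are the vertex sets of the trees obtained from $U$ by keeping only the pointers with $\tau\le t$. The roots of these trees are the vertices $a$ with $\tau(a)>t$.

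Fix $v\notin V_S$ with a neighbor in $V_S$; otherwise the price is infinite. Start with $\alpha(a)=\infty$ for all $a\in V_S$. For each edge $(v,w)$ with $w\in V_S$, set $s\leftarrow cost(v,w)$ and walk up $U$ from $w$ to $r$. At each vertex $a$ on the way, set

$$\alpha(a)\leftarrow\min\{\alpha(a),s\},\qquad\text{and then}\qquad s\leftarrow\max\{s,\tau(a)\}.$$

Afterwards, $\alpha(a)\le t$ holds exactly when some edge of cost at most $t$ joins $v$ to a vertex from which $a$ is reached through pointers with $\tau\le t$. The $t$-components that $v$ touches through edges of cost at most $t$ therefore correspond to the vertices $a$ with $\alpha(a)\le t<\tau(a)$. Adding $v$ changes the number of $t$-components by

$$1-\bigl|\{a:\alpha(a)\le t<\tau(a)\}\bigr|.$$

Integrate this over $t$. The constant $1$ and the term for $a=r$ together contribute $\alpha(r)$, so (1) yields

$$\mathrm{mst}(G[V_S\cup\{v\}])=cost(S)+\alpha(r)-\sum_{a\ne r}\max\{0,\ \tau(a)-\alpha(a)\}. \tag{2}$$

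**Theorem 2.1.** *For a normal solution, all Steiner-vertex insertions can be priced in $O(m\log n)$ time.*

*Proof.* Building $U$ takes $O(m\log n)$ time. Each edge of $G$ starts at most one walk, which has $O(\log n)$ steps. Only the vertices visited on behalf of $v$ contribute to the sum in (2), and only their $\alpha$ values must be reset before the next candidate. □

**2.2 Steiner-Vertex Elimination.** The price of eliminating $v\in V_S\setminus T$ is $\mathrm{mst}(G[V_S]-v)$. More generally, we compute $\mathrm{mst}(H-z)$ for every vertex $z$ of a connected graph $H$ with $N$ vertices and $M$ edges. Das and Loui [3] solved this problem by running Kruskal's algorithm for all $z$ at once; see also Nardelli et al. [9] and Righini [12]. We follow their idea, and represent all the runs by one tree. This is the block tree that Westbrook and Tarjan [17] use to maintain biconnected components.

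Sort the edges of $H$, and let $R$ be the MST found by Kruskal's algorithm. On $H-z$, with the same order, the algorithm accepts every edge of $R-z$. Indeed, it rejects an edge only if earlier edges connect its endpoints, and such an edge is rejected in $H$ too. So a minimum spanning forest of $H-z$ can be found by starting from $R-z$, scanning the edges in order, and accepting those that avoid $z$ and join different components. Call this *run $z$*. If it accepts $\deg_R(z)-1$ edges, then $\mathrm{mst}(H-z)$ is their cost plus the cost of $R-z$. Otherwise $H-z$ is disconnected.

Let $B$ be the tree obtained from $R$ by subdividing each edge with a new node, called a *hub*. We reserve the word *vertex* for the nodes of $H$. While scanning the edges, we modify $B$ to maintain the following invariant, which holds initially.

> For every vertex $z$, two other vertices are connected in the current forest of run $z$ if and only if they are connected in $B-z$.

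To *fold at $z$* is to identify two hubs adjacent to $z$, keeping one of their two edges to $z$. The result is connected and has one node and one edge fewer, so it is again a tree. The fold unites two components of $B-z$. For any vertex $z'\ne z$, it changes no connections in $B-z'$, where the two hubs were already joined through $z$.

Suppose edge $(x,y)$ is scanned. By the invariant, run $z$ accepts it exactly when $z$ is an internal vertex of the path from $x$ to $y$ in $B$. For each such $z$, record the acceptance and fold at $z$ the two hubs next to it on this path. This unites the components of $x$ and $y$ in $B-z$ and affects no other run, so the invariant is restored.

**Lemma 2.1.** *If $H$ is connected and has $M$ edges with nonnegative costs, the values $\mathrm{mst}(H-z)$ for all vertices $z$ can be computed in $O(M\log M)$ total time.*

*Proof.* It remains to find the paths in $B$. Root $B$ at a vertex, and let the *level* of a node be its initial depth. Keep the hubs in a union-find structure, in which each set stores a parent and a level. The current parent of a vertex is given by a *find* on its initial parent.

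In a fold at $z$, the merged hub takes the parent and level of the hub with smaller level, ties broken arbitrarily. This is correct because either that hub is the parent of $z$, or both hubs are children of $z$. Levels still increase strictly from parent to child.

To trace the path from $x$ to $y$, place a pointer on each. While the pointers differ, move one of maximum level to its parent. The node it leaves is not an ancestor of the other pointer's node, so the pointers meet at the top of the path.

A path with $j$ internal vertices has $2j+2$ edges and causes $j$ folds. Every fold removes a hub, so there are fewer than $N$ folds overall. After sorting, the algorithm thus takes $O(M+N)$ steps of $O(\log N)$ time each, and $N\le M+1$. □

Taking $H=G[V_S]$ gives the second result.

**Theorem 2.2.** *For a normal solution, all Steiner-vertex eliminations can be priced in $O(m\log n)$ time.*

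## 3 Key Vertices

A *key vertex* is a nonterminal with degree at least three in $S$. Let $C$ be the set of terminals and key vertices. Since all leaves are terminals, $E_S$ splits into *key paths*, which have both ends in $C$ and no internal vertex in $C$.

The moves in this section delete a piece of $S$ and reconnect the rest by shortest paths of $G$. We will represent each piece by one vertex of an auxiliary graph and apply Lemma 2.1.

**3.1 Voronoi Diagrams with Two Labels.** Let $A$ be a set of $O(n)$ *names*, and let $X_a$, for $a\in A$, be pairwise disjoint subsets of $V$. Some may be empty. Their *distance network* $D$ has vertex set $A$. It has an edge $(a,b)$ of cost $dist_G(X_a,X_b)$ whenever $a\neq b$ and both sets are nonempty.

Mehlhorn [7] showed how to replace a distance network by a graph with at most $m$ edges and the same MST cost, by assigning each vertex to its nearest source. Deleting a source invalidates that assignment, which is why [15] repairs it. We keep two sources per vertex, so that one survives any single deletion. Several nearest terminals per vertex have been used in Steiner reduction tests [11]. The variant of Dijkstra's algorithm that finds them is described by Har-Peled [4], who regards it as probable folklore.

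A *label* is a pair $(a,\delta)$ consisting of a name and a distance. Keep a binary heap of triples $(\delta,a,x)$, ordered by $\delta$. It initially contains $(0,a,x)$ for all $a\in A$ and $x\in X_a$. Until the heap is empty, extract a minimum triple $(\delta,a,x)$ and proceed as follows.

1. If $x$ already has a label named $a$, or already has two labels, discard the triple.
2. Otherwise, give $x$ the label $(a,\delta)$, and insert $(\delta+cost(x,y),\,a,\,y)$ for every edge $(x,y)$.

The extracted distances never decrease, and a label $(a,\delta)$ at $x$ represents a walk of cost $\delta$ from $X_a$ to $x$.

Now define a graph $H$ on $A$. For each edge $(x,y)$ of $G$, each label $(a,\delta)$ at $x$, and each label $(b,\varepsilon)$ at $y$ with $b\ne a$, add a *link* $(a,b)$ of cost $\delta+cost(x,y)+\varepsilon$. There are at most $n+4m$ triples and at most $4m$ links, so the construction takes $O(m\log n)$ time.

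**Lemma 3.1.** *For every $Z\subseteq A$ with $|Z|\le1$ and every $t\ge0$, the graphs $H-Z$ and $D-Z$ have the same $t$-components.*

*Proof.* A link $(a,b)$ represents a walk from $X_a$ to $X_b$, so it costs at least as much as the edge $(a,b)$ of $D$. It therefore suffices to show that the ends of any edge of $D-Z$, of cost $\ell$ say, are connected in $H-Z$ by links of cost at most $\ell$.

For $x\in V$, let $(\beta(x),d(x))$ be a label of least distance among the labels at $x$ with names outside $Z$. Set $d(x)=\infty$ if there is none. We claim that

$$d(y)\le d(x)+cost(x,y)\qquad\text{for all adjacent }x,y. \tag{3}$$

If $d(x)$ is finite, the triple $(d(x)+cost(x,y),\,\beta(x),\,y)$ was inserted and later extracted. Just after it was processed, $y$ had either a label named $\beta(x)$ or two labels with different names. In both cases $y$ had a label with a name outside $Z$. All labels assigned by then have distance at most $d(x)+cost(x,y)$, which proves (3).

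Let $(a,b)$ be an edge of $D-Z$ of cost $\ell$, and let $x_0,\dots,x_k$ be a shortest path from $X_a$ to $X_b$. Costs are positive and the sets are disjoint, so $(0,a,x_0)$ is the only triple of distance zero at $x_0$. Hence $\beta(x_0)=a$ and $d(x_0)=0$. Likewise, $\beta(x_k)=b$ and $d(x_k)=0$. Applying (3) along the path from both ends gives

$$d(x_i)+cost(x_i,x_{i+1})+d(x_{i+1})\le\ell\qquad(0\le i<k).$$

So $\beta(x_i)$ and $\beta(x_{i+1})$ are either equal or joined by a link of cost at most $\ell$. None of these names is in $Z$, so they connect $a$ to $b$ as required. □

The parts of $S$ that a move keeps will be represented by edges of cost zero.

**Lemma 3.2.** *Let $F$ be a set of $O(n)$ zero-cost edges on $A$ such that $D+F$ is connected. The values*

$$\mu(z)=\mathrm{mst}\bigl((D+F)-z\bigr),\qquad z\in A,$$

*can be computed in $O(m\log n)$ total time.*

*Proof.* If two graphs have the same $t$-components, they still do after the same edges are added to both. By Lemma 3.1 with $Z=\emptyset$, the graph $H+F$ is connected. By Lemma 3.1 with $Z=\{z\}$ and identity (1), $\mu(z)=\mathrm{mst}((H+F)-z)$. Apply Lemma 2.1 to $H+F$, which has $O(m)$ edges. □

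**3.2 Key-Path Exchange.** This move [16] deletes the edges and internal vertices of a key path $P$, and joins the two remaining components $S_1$ and $S_2$ by a shortest path. Its price is

$$cost(S)-cost(P)+dist_G(S_1,S_2).$$

Use one name for each $c\in C$, with $X_c=\{c\}$. Use another for each key path $P$, with $X_P$ its possibly empty set of internal vertices. Let $F$ join each key path to its two ends. Then $F$ is a spanning tree on the names.

**Theorem 3.1.** *For a normal solution, all key-path exchanges can be priced in $O(m\log n)$ time.*

*Proof.* Deleting the name $P$ splits $F$ into two zero-cost trees. The sets $X_a$ named in these trees make up the vertex sets of $S_1$ and $S_2$, respectively. A cheapest edge of $D$ between the two trees thus costs $dist_G(S_1,S_2)$, and this is $\mu(P)$. Lemma 3.2 supplies all these values. □

**3.3 Key-Vertex Elimination.** This move appears in two forms in [15]. In the *pure* form, the price of eliminating a key vertex $v$ is the MST cost of the distance network on $C\setminus\{v\}$.

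The algorithm of [15] evaluates a form that we call *anchored*. It deletes $v$ together with the edges and internal vertices of the key paths at $v$, leaving subtrees $S_1,\dots,S_k$. These are reconnected by paths that may end at any of their vertices. The price is $\sum_i cost(S_i)$ plus the MST cost of the distance network of the $k$ vertex sets. We handle both forms, and we do not need the assumption in [15] that $S$ was produced by the distance network heuristic on $C$.

For the pure form, take $A=C$, $X_c=\{c\}$, and $F=\emptyset$. The price of eliminating $v$ is then $\mu(v)$.

For the anchored form, take $A=C$, and let $F$ have one edge joining the ends of each key path. Properly color the tree $F$ with two colors, and make one round for each color. If $c$ has the color of the round, let $X_c$ consist of $c$ and the internal vertices of all key paths at $c$. Otherwise let $X_c=\{c\}$. Every key path has exactly one end of each color, so these sets partition $V_S$.

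**Theorem 3.2.** *For a normal solution, all key-vertex eliminations, pure and anchored, can be priced in $O(m\log n)$ time.*

*Proof.* The pure form takes one application of Lemma 3.2. For the anchored form, consider a key vertex $v$ in the round of its color. The set $X_v$ is exactly the set of vertices that the move deletes. The sets named in each component of $F-v$ make up the vertex set of one subtree $S_i$.

Contracting these zero-cost components in $(D+F)-v$, and keeping a cheapest edge between each pair, gives the distance network of $S_1,\dots,S_k$. The price is therefore $cost(S)+\mu(v)$ minus the cost of the key paths at $v$. Two applications of Lemma 3.2 cover all key vertices. □

## 4 Passes

A *pass* prices all moves of a neighborhood. If the least price is below $cost(S)$, it then carries out the corresponding move. For the moves of Section 2, this takes one more run of Kruskal's algorithm.

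For a move of Section 3 that deletes the name $z$, compute an MST of $(H+F)-z$ and expand its links into walks of $G$. To do this, let each label point to the label whose assignment inserted its triple, if there is one. For each chosen link, mark the edge of $G$ that defined it. Then follow the pointers from its two labels, marking the edges traversed, until a label of distance zero or a previously visited label is reached. There are at most $2n$ labels, so the expansion takes $O(n)$ time.

The marked edges and the retained parts of $S$ form a connected subgraph that contains $T$. (In the pure form, the retained parts are just the vertices of $C\setminus\{z\}$.) This subgraph costs at most the price of the move, and any spanning tree of it is a solution.

**Theorem 4.1.** *Let $G$ be a simple connected undirected graph with positive edge costs, and let $S$ be any solution. For each of the four neighborhoods, one can find a solution cheaper than $S$, or certify that no move has price below $cost(S)$, in $O(m\log n)$ time.*

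*Proof.* If $S$ is not normal, deleting a nonterminal leaf or recomputing the MST of $G[V_S]$ gives a cheaper solution. Otherwise, compute the prices by Theorem 2.1, 2.2, 3.1, or 3.2, and carry out a cheapest move if its price is below $cost(S)$. □

This recovers all four bounds of [15]. That paper also describes how to apply several moves in one pass, which speeds up convergence in practice and plays no role in the bounds. We do not address that technique, and we have not compared the algorithms experimentally.
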